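\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\ib}{\mathbf i}
\newcommand{\jb}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\begin{center}
{\Large\textsc{Which degenerate $U$-statistics have local power against regular row-column exchangeable alternatives to an i.i.d.\ matrix?}}
\end{center}
\begin{center}
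Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
A $U$-statistic on a row-column exchangeable (RCE) matrix is asymptotically Gaussian when its principal support graphs are connected, and larger graphs give faster rates. We determine which of these statistics have local power. The null hypothesis is an i.i.d.\ matrix with an arbitrary entry law, and the numbers of rows and columns grow proportionally. The alternatives are all sequences of dissociated RCE laws that are contiguous to the null and \emph{regular}, meaning that each standardized centered subgraph count has a bounded mean. Their rank, latent dimension and smoothness are unrestricted. We prove that a square-integrable $U$-statistic with connected principal support graphs has local power against some such alternative if and only if one of these graphs is a path, a cycle, or a complete bipartite graph with at most two nodes on one side. Thus only six graphs are informative at each principal degree $d\ge5$. The result follows from a dichotomy. If a regular alternative shifts the count of any other connected graph by a non-vanishing amount, then along a subsequence it can be distinguished from the null with vanishing error.

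\paragraph{Keywords:} degenerate $U$-statistics, row-column exchangeability, contiguity, local power, network motifs.

\section*{Introduction}

The usual way to compare tests is to evaluate them against contiguous alternatives, which no test can detect with certainty. For an i.i.d.\ sample, every non-degenerate $U$-statistic is shifted by some contiguous alternative: it suffices to perturb the law of one observation in the direction of the first Hoeffding projection. On an exchangeable matrix there are many more asymptotically Gaussian $U$-statistics, one family for each connected bipartite graph. It is not clear which of them an exchangeable perturbation can shift.

\paragraph{Motivation and applications.}
Motif counts are a standard tool for comparing a bipartite network with a null model, and ecological studies use all motifs with up to six nodes \cite{baker}. Le Minh \cite{lm24} showed that the null behavior of a network $U$-statistic is governed by its \emph{principal support graphs}. If these graphs have $d$ nodes, the rate is $N^{d/2}$, and if they are connected, the limit is Gaussian. That paper concludes by suggesting that degeneracy is desirable, because a faster rate should give a more powerful test. We show that, at an i.i.d.\ null, local power depends on the shape of the principal support graphs, and that most shapes have none against regular alternatives.

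\paragraph{$U$-statistics on RCE matrices.}
An infinite random matrix $Y$ is RCE if permuting its rows and its columns separately preserves its law. It is dissociated if submatrices sharing no row and no column are independent. We observe $m$ rows and $n$ columns, with $m+n=N$ and $m/N\to\rho\in(0,1)$. For a kernel $h$ on $p\times q$ matrices, symmetric in the rows and in the columns, $U_N$ is the average of $h$ over the observed $p\times q$ submatrices.

Under the null law $\PP$, the entries are i.i.d.\ with a fixed law $\nu$. An \emph{alternative} is a sequence $(\QQ_N)$ of dissociated RCE laws. Contiguity and the total variation distance $d_{TV}(\PP,\QQ_N)$ always refer to the observed $m\times n$ matrix. In particular, $(\QQ_N)$ is \emph{contiguous} if $\PP(E_N)\to0$ implies $\QQ_N(E_N)\to0$ for events $E_N$ of that matrix.

\paragraph{Running example (products of signs).}
Let $\nu$ be uniform on $\{-1,1\}$, which is the bipartite Erd\H os--R\'enyi model, and let $h_{r,c}$ be the product of the entries of an $r\times c$ matrix. Its only principal support graph is $K_{r,c}$. The statistics with kernels $h_{2,4}$ and $h_{3,3}$ both have Gaussian limits at rate $N^3$. We will see that the first has local power, while the second keeps its null limit under every regular contiguous alternative.

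\paragraph{Contribution.}
Let $\cL$ be the class of bipartite graphs consisting of
\[
\text{the paths},\qquad\text{the cycles},\qquad K_{1,k},\ K_{k,1},\qquad K_{2,k},\ K_{k,2}\qquad(k\ge1).
\]
Theorem~\ref{th:power} states that a square-integrable $U$-statistic with connected principal support graphs has local power against some regular contiguous alternative if and only if one of these graphs is in $\cL$. Regularity (Definition~\ref{def:regular}) asks that standardized counts have bounded means. It holds, for instance, if the likelihood ratios are bounded in $L^{1+\epsilon}(\PP)$. We do not know whether it can be removed.

The main step is Theorem~\ref{th:dichotomy}. If a regular alternative gives a non-vanishing shift to a connected graph outside $\cL$, then $\limsup d_{TV}(\PP,\QQ_N)=1$. A planted biclique with about $\sqrt N$ rows and columns is the familiar instance: it shifts each count by a bounded amount, yet exhaustive search detects it. A general alternative need not contain any such block, so the structure that makes it detectable has to be extracted from its moments. We do this with a Schatten norm inequality and a scan over lists of row tuples and column tuples.

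\paragraph{Relation to prior work.}
The graph-indexed decomposition goes back to Janson and Nowicki \cite{jn}, and we use its RCE version from \cite{lm24}. Le Minh \cite{lm26} obtained the limits for disconnected support graphs and uniformly valid Gaussian inference. Gr\"ubel \cite{grubel} studied the consistency of subgraph tests against fixed graphons. Local power is understood in particular models, where cycles often determine the likelihood ratio. This idea comes from random regular graphs \cite{janson}, and was developed for block models by Banerjee \cite{banerjee} and for spiked rectangular matrices by Banerjee and Ma \cite{bm}. See also Wee and Mao \cite{wm} for planted matchings.

The closest results that cover whole classes of alternatives are those of Yu, Zadik and Zhang \cite{yzz} and Bangachev and Bresler \cite{bb}. They ask which counts suffice to separate two laws whenever some polynomial of bounded degree does. They answer this for planted subgraphs and for several families of block models, respectively, with lists made of stars and the $4$-cycle. We treat the complementary regime, where all means are bounded, and every latent structure is allowed. Our list includes $K_{2,k}$, through an alternative with a growing number of hidden classes.

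Several tools are standard. Gluing rooted graphs comes from graph limit theory \cite{lovasz}, the iterated H\"older inequality from \cite{bp,finner}, and scan tests from submatrix detection \cite{bi}. The conditioning step in Lemma~\ref{lem:sampling} is the spreadness argument used for sunflowers \cite{alwz}.

\paragraph{Summary and outline.}
Section~\ref{sec:marked} recalls the null decomposition and defines regular alternatives. Section~\ref{sec:power} states the results and reduces them to two estimates on complete bipartite graphs, which Section~\ref{sec:bicliques} proves. The appendices contain the remaining proofs.

\section{Marked graphs and regular alternatives}\label{sec:marked}

Graphs are finite, simple and bipartite, with row nodes and column nodes, and have no isolated node. Isomorphisms preserve the two sides. We write $v(G)$ for the number of nodes of $G$. Constants $C$, $c_0$, $c_1$ do not depend on $N$, and $C$ and $c_0$ may change from line to line.

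\subsection{Decomposition under the null}

Let $L_0^2(\nu)$ be the space of centered square-integrable functions, and let $\mathcal H_G=L_0^2(\nu)^{\otimes E(G)}$. For $g\in\mathcal H_G$, let $S_N(G,g)$ be $N^{v(G)/2}$ times the average of $g((Y_e)_{e\in E(G)})$ over all injective placements of the row and column nodes of $G$ among the observed rows and columns. By orthogonality,
\begin{equation}\label{eq:l2}
\EE_\PP S_N(G,g)^2\le C_G\|g\|^2 .
\end{equation}
Suppose that $h$ is square-integrable and not almost surely constant under $\PP$, with mean $\theta$. At an i.i.d.\ law, the decomposition of \cite{lm24} is the Hoeffding decomposition of $h$ in its $pq$ independent entries, grouped by isomorphism class. It reads
\[
U_N-\theta=\sum_G\mu_GN^{-v(G)/2}S_N(G,g_G),
\]
where $\mu_G$ is the number of copies of $G$ in $K_{p,q}$ and $g_G\in\mathcal H_G$ is invariant under $\Aut(G)$. The \emph{principal degree} $d$ is the smallest $v(G)$ with $g_G\ne0$, and the graphs attaining it are the \emph{principal support graphs}. By \eqref{eq:l2},
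\begin{equation}\label{eq:principal}
N^{d/2}(U_N-\theta)=\sum_{v(G)=d}\mu_GS_N(G,g_G)+o_\PP(1).
\end{equation}
We denote by $\sigma^2>0$ the limit of the null variance of this quantity.

\subsection{Regular alternatives}

A \emph{mark} is a Borel function $f:\mathbb R\to[-1,1]$ with $\int f\,d\nu=0$. A \emph{marked graph} $G$ carries a mark $f_e$ on each edge. We write $S_N(G)=S_N(G,\otimes_ef_e)$ for its standardized count and
\[
\tau_N(G)=\EE_{\QQ_N}S_N(G)=N^{v(G)/2}\,\EE_{\QQ_N}\prod_{e\in E(G)}f_e(Y_e)
\]
for its \emph{shift}. By dissociation, $\tau_N$ is multiplicative over connected components. For binary networks, $S_N(G)$ is a multiple of the usual signed subgraph count.

\begin{definition}\label{def:regular}
An alternative is \emph{regular} if $\sup_N|\tau_N(G)|<\infty$ for every marked graph $G$.
\end{definition}

\subsection{Rescaled densities}\label{sec:densities}

The Aldous--Hoover--Kallenberg theorem \cite{aldous,kallenberg} represents $\QQ_N$ as $Y_{ij}=\phi_N(\xi_i,\eta_j,\zeta_{ij})$, with independent uniform variables on $[0,1]$ and a Borel function $\phi_N$. For a mark $f$, put $W^f(s,t)=\EE f(\phi_N(s,t,\zeta_{11}))$, so that $|W^f|\le1$.

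\emph{From now on, every latent coordinate is integrated against $\sqrt N$ times Lebesgue measure.} We write $|A|$ for the resulting mass of a set $A\subseteq[0,1]^a$, and $\Leb(A)$ for its ordinary measure. With this convention,
\[
\tau_N(G)=\int\prod_{uv\in E(G)}W^{f_{uv}}(x_u,y_v)\,dx\,dy .
\]
If some row nodes, called roots, are left unintegrated, we obtain a \emph{rooted density} $\Phi$. For each integer $k\ge1$, $\int\Phi^k$ is the shift of the graph made of $k$ copies glued along the roots. Hence, under a regular alternative,
\begin{equation}\label{eq:glue}
\int\Phi^k=O(1)\qquad\text{for every rooted density $\Phi$ and every $k\ge1$.}
\end{equation}
The same holds for column roots.

When one mark is fixed, we omit it. For a tuple $x$ of row latents and a tuple $y$ of column latents, set $W(x,y)=\prod_{i,j}W(x_i,y_j)$, with an empty product equal to $1$. For $A,B\subseteq[0,1]$, set
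\[
T_B(x)=\int_BW(x,t)\,dt,\qquad T'_A(y)=\int_AW(s,y)\,ds,
\]
and drop the subscript when the set is $[0,1]$. Concatenation of tuples is written $T(x,x')$. Fubini's theorem gives the two expressions of
\begin{equation}\label{eq:dual}
\tau_A(a,b):=\int_{A^a}T(x)^b\,dx=\int_{[0,1]^b}T'_A(y)^a\,dy .
\end{equation}
We define $\tau'_B(b,a)=\int_{B^b}T'(y)^a\,dy=\int_{[0,1]^a}T_B(x)^b\,dx$ symmetrically. For even $b$, $\tau_A(a,b)$ is nonnegative, increases with $A$, and is at most $\tau(a,b):=\tau_N(K_{a,b})$.

\section{Local power}\label{sec:power}

\subsection{Gaussian limits under the alternative}

A regular alternative changes the limit of connected counts only through their means. The following result is proved in Appendix~\ref{app:clt}.

\begin{proposition}\label{prop:clt}
Let $(\QQ_N)$ be regular and let $G_1,\dots,G_k$ be connected marked graphs. Under $\QQ_N$, the vector $(S_N(G_i)-\tau_N(G_i))_{i\le k}$ converges, in distribution and in moments, to a centered Gaussian vector. Its covariance is the limiting covariance under $\PP$. In particular, non-isomorphic graphs give independent coordinates.
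\end{proposition}

\begin{remark}
Taking $\QQ_N=\PP$ shows that connected counts have bounded moments under the null. By H\"older's inequality, an alternative whose likelihood ratios are bounded in $L^{1+\epsilon}(\PP)$ is therefore regular, as well as contiguous.
\end{remark}

\subsection{Graphs that cannot be shifted}

\begin{theorem}\label{th:dichotomy}
Let $(\QQ_N)$ be a regular alternative such that $\limsup_Nd_{TV}(\PP,\QQ_N)<1$. Then $\tau_N(G)\to0$ for every connected marked graph $G\notin\cL$.
\end{theorem}

The theorem follows at once from the next two results. The first is proved in Section~\ref{sec:bicliques} and the second in Appendix~\ref{app:reduction}.

\begin{proposition}\label{prop:bicliques}
Under the assumptions of Theorem~\ref{th:dichotomy}, for every mark:
\begin{enumerate}
\item[(i)] $\tau(4,4)\to0$;
\item[(ii)] $\tau_A(2,2)\to0$ and $\tau'_A(2,2)\to0$ for every sequence of sets $A\subseteq[0,1]$ with $|A|=O(1)$.
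\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:reduction}
If a regular alternative satisfies (i) and (ii) for every mark, then $\tau_N(G)\to0$ for every connected marked graph $G\notin\cL$.
\end{lemma}

\subsection{Characterization}

\begin{theorem}\label{th:power}
Let $h$ be square-integrable and non-constant under the i.i.d.\ law $\PP$, and suppose that all its principal support graphs are connected.
\begin{enumerate}
\item[(a)] If none of them belongs to $\cL$, then $N^{d/2}(U_N-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$ under every regular contiguous alternative.
\item[(b)] If one of them belongs to $\cL$, then there is a regular contiguous alternative under which $N^{d/2}(U_N-\theta)\xrightarrow{\mathcal D}\mathcal N(b,\sigma^2)$ with $b\ne0$.
\end{enumerate}
\end{theorem}

Part (b) uses the following construction, given in Appendix~\ref{app:examples}.

\begin{lemma}\label{lem:examples}
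Let $G\in\cL$ carry marks $(\psi_e)$. For every small enough $\lambda\in\mathbb R^{E(G)}$, there is a regular contiguous alternative such that $\tau_N(F)\to t_\lambda(F,\otimes_ef_e)$ for every connected graph $F$ with marks $(f_e)$. Here $t_\lambda(F,g)$ is linear and continuous in $g\in\mathcal H_F$, and polynomial in $\lambda$. Its coefficient on $\prod_e\lambda_e$ is
\[
\omega\sum_{\alpha}\big\langle g,\otimes_{e\in E(F)}\psi_{\alpha(e)}\big\rangle ,
\]
where $\omega>0$ and $\alpha$ ranges over the isomorphisms from $F$ to $G$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Let $(\QQ_N)$ be regular and contiguous. The remainder in \eqref{eq:principal} tends to zero in $\QQ_N$-probability. For each principal support graph $F$, choose finite linear combinations $g_F^{(j)}$ of products of marks that converge to $g_F$ in $\mathcal H_F$. For every $\epsilon>0$,
\[
\lim_{j\to\infty}\limsup_{N\to\infty}\QQ_N\big(|S_N(F,g_F-g_F^{(j)})|>\epsilon\big)=0.
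\]
Indeed, otherwise a diagonal sequence of these events would contradict contiguity, by \eqref{eq:l2}. We may therefore apply Proposition~\ref{prop:clt} to the approximations and then let $j\to\infty$.

Contiguity implies $\limsup d_{TV}(\PP,\QQ_N)<1$. In case (a), all the shifts of the approximations thus vanish by Theorem~\ref{th:dichotomy}, and the limit is $\mathcal N(0,\sigma^2)$.

In case (b), let $G\in\cL$ be a principal support graph, and choose marks with $\langle g_G,\otimes_e\psi_e\rangle\ne0$. Under the alternative of Lemma~\ref{lem:examples}, the limit is $\mathcal N(b(\lambda),\sigma^2)$, where $b(\lambda)=\sum_{v(F)=d}\mu_Ft_\lambda(F,g_F)$. The coefficient of $\prod_e\lambda_e$ in this polynomial is $\omega\mu_G|\Aut(G)|\langle g_G,\otimes_e\psi_e\rangle\ne0$. Hence $b(\lambda)\ne0$ for some arbitrarily small $\lambda$.
\end{proof}

\subsection{Applications}

In case (a), the Gaussian test based on $U_N$ has asymptotic power equal to its level against every regular contiguous alternative. Under these alternatives, Proposition~\ref{prop:clt} also shows that the connected counts outside $\cL$ are asymptotically ancillary and independent of the counts in $\cL$.

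For each $d\ge5$, exactly six graphs of $\cL$ have $d$ nodes. They are $K_{1,d-1}$, $K_{2,d-2}$, their transposes, and either two paths ($d$ odd) or one path and one cycle ($d$ even). Of the 44 connected motifs with two to six nodes, 19 are in $\cL$.

\paragraph{Running example (products of signs).}
The kernel $h_{r,c}$ has local power against a regular contiguous alternative if and only if $\min(r,c)\le2$. For $h_{2,k}$ with $k\ge3$, the alternative of Lemma~\ref{lem:examples} divides the rows into $N$ hidden classes, with correlations of order $N^{-1/2}$ within a class.

Now set $Y_{ij}=1$ whenever $\xi_i,\eta_j\le N^{-1/2}$, and leave the other entries uniform. With the mark $f(y)=y$, this planted biclique has $\tau_N(G)=1$ for every $G$. It is regular and it shifts $K_{3,3}$. It is also detectable, as Theorem~\ref{th:dichotomy} requires. So the assumption on $d_{TV}$ cannot be dropped, and regularity alone does not give the result.

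\section{Vanishing of the biclique shifts}\label{sec:bicliques}

Throughout this section and Appendix~\ref{app:scan}, the assumptions of Theorem~\ref{th:dichotomy} hold and one mark $f$ is fixed.

\subsection{Scanning a matrix of signs}

Given $Y$, draw independent signs $Z_{ij}\in\{-1,1\}$ with means $f(Y_{ij})/2$. Under $\PP$, they are independent and uniform. Under $\QQ_N$, given $(\xi,\eta)$, they are independent with means $W(\xi_i,\eta_j)/2$.

Fix an integer $k\ge3$ and let $M=\lfloor N/\log N\rfloor$. Divide the first $kM$ rows into $k$ \emph{pools} of size $M$, and do the same with the columns. A row tuple $\ib\in[M]^r$ selects one row in each of the first $r$ pools, and $\xi_\ib$ is the corresponding tuple of latents. Column tuples $\jb$ are defined likewise. We write $Z(\ib,\jb)$ for the product of the entries of $Z$ in these rows and columns.

Let $K=\lceil N^{1.04}\rceil$. A \emph{$D$-list} is a set of $K$ tuples of a common length $r\in[3,k]$ such that
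\begin{itemize}
\item their restrictions to the first three coordinates are distinct;
\item at each of these three coordinates, no index occurs more than $D$ times.
\end{itemize}
Lists have more elements than there are rows. This is what allows a bound below $N^{-1/2}$ in (b) below. Finally, for rows $i,i'$ and $t\in\{1,2\}$, put $R^{(t)}_{ii'}=M^{-1/2}\sum_jZ_{ij}Z_{i'j}$, where $j$ ranges over column pool $t$.

\begin{lemma}\label{lem:scan}
There is a constant $C$ such that, with $\QQ_N$-probability tending to one, the following hold for all weights $\alpha,\beta$ with values in $[-1,1]$.
\begin{enumerate}
\item[(a)] For every nonempty set $I$ of rows in pool $1$, and every nonempty set $\cJ$ of column tuples of a common length with distinct first coordinates,
\[
\frac1{\#I\,\#\cJ}\Big|\sum_{i\in I,\,\jb\in\cJ}\alpha_i\beta_\jb Z(i,\jb)\Big|\le C\sqrt{\Big(\frac1{\#I}+\frac1{\#\cJ}\Big)\log N}.
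\]
\item[(b)] For all $N^{0.1}$-lists $\cI$ of row tuples and $\cJ$ of column tuples,
\[
\frac1{K^2}\Big|\sum_{\ib\in\cI,\,\jb\in\cJ}\alpha_\ib\beta_\jb Z(\ib,\jb)\Big|\le C\sqrt{\frac{\log N}K}=o(N^{-1/2}).
\]
\item[(c)] For all sets $I,I'$ of $L=\lceil N^{0.1}\rceil$ rows in pools $1$ and $2$ respectively,
\[
\frac1{L^2}\Big|\sum_{i\in I,\,i'\in I'}R^{(1)}_{ii'}R^{(2)}_{ii'}\Big|\le\frac{C\log N}{\sqrt L}.
\]
\end{enumerate}
The same holds with rows and columns exchanged.
\end{lemma}

\subsection{Lists and localization}

The next lemma says that a set of latent tuples of polynomial mass either concentrates on a small set of nodes or provides a list in the sample. In both cases, some coordinates are first fixed at deterministic values, which need not occur in the sample.

\begin{lemma}\label{lem:sampling}
Fix $\kappa\ge1$ and $\gamma\in[0.05,0.75]$, and let $k$ be large enough in terms of $\kappa$. For all large $N$ and every symmetric Borel function $u:[0,1]^k\to[0,N^\kappa]$ with $\int u\ge N^{-\kappa}$, there are $r\ge k/60$ and $x^0\in[0,1]^{k-r}$ for which one of the following holds.
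\begin{enumerate}
\item[(L)] The integer $r$ is even, and $\int_{A^r}u(x^0,x)\,dx\ge N^{-\kappa-2}$ for some $A$ with $\Leb(A)\le N^{-\gamma}$.
\item[(D)] With probability at least $1/2$, there is an $N^{\gamma+0.05}$-list of $r$-tuples $\ib$ that all satisfy $u(x^0,\xi_\ib)>0$.
\end{enumerate}
\end{lemma}

In our applications, case (L) will be excluded by the following estimate.

\begin{lemma}\label{lem:local}
For every $\kappa\ge1$ there is $k_0$ such that, for all even $a,b\ge k_0$ and all large $N$,
\[
\tau_A(a,b)\le N^{-\kappa}\quad\text{and}\quad\tau'_A(a,b)\le N^{-\kappa}\qquad\text{whenever }\Leb(A)\le N^{-0.05}.
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:scan}.

\subsection{Proof of Proposition~\ref{prop:bicliques}}

\begin{proof}[Proof of (i)]
Suppose that $\tau(4,4)\ge c_0>0$ along a subsequence, to which we restrict. Fix an odd $k$, large enough for Lemma~\ref{lem:sampling} with $\kappa=5$, and such that $k/60\ge k_0$ in Lemma~\ref{lem:local} with $\kappa=22$.

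By \eqref{eq:dual} and H\"older's inequality, there is $\vartheta\in(0,1)$ with
\[
\tau(4,4)\le\tau(4,2)^\vartheta\,\tau(4,k+1)^{1-\vartheta},\qquad
\tau(4,k+1)\le\tau(2,k+1)^\vartheta\,\tau(k+1,k+1)^{1-\vartheta}.
\]
By regularity, $\tau(k+1,k+1)$ is bounded away from zero.

\emph{Step 1: a lower bound on a Schatten norm.}
Let $\cW_{a,b}$ be the integral operator with kernel $W(x,y)$, from functions of column $b$-tuples to functions of row $a$-tuples. Its Schatten norms satisfy $\|\cW_{a,b}\|_{S_4}^4=\tau(2a,2b)=O(1)$. Moreover $\|\cW_{1,1}\|_{S_2}^2\le N$, so
\[
\|\cW_{1,1}\|_{S_3}\le\|\cW_{1,1}\|_{S_2}^{1/3}\|\cW_{1,1}\|_{S_4}^{2/3}\le CN^{1/6}.
\]
Separate one row and one column of $K_{k+1,k+1}$ from the others, and apply H\"older's inequality for Schatten norms with exponents $3,4,6,4$. This gives
\[
\tau(k+1,k+1)=\operatorname{tr}\big(\cW_{1,1}\cW_{k,1}^*\cW_{k,k}\cW_{1,k}^*\big)\le CN^{1/6}\|\cW_{k,k}\|_{S_6}.
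\]
Thus the kernel $H$ of $\cW_{k,k}\cW_{k,k}^*\cW_{k,k}$ satisfies
\begin{equation}\label{eq:H}
\iint H^2=\|\cW_{k,k}\|_{S_6}^6\ge c_0/N.
\end{equation}

\emph{Step 2: a correlation of order $N^{-1/2}$.}
For row $k$-tuples, put
\[
\Pi(x,x')=T(x,x')^k,\qquad\Delta(x)=\int|\Pi(x,x')|\,dx',\qquad\Sigma(x)=\int\Pi(x,x')^2\,dx'.
\]
Define $\Pi',\Delta',\Sigma'$ in the same way for columns. Then
\[
H(x,y)=\int\Pi(x,x')W(x',y)\,dx'=\int W(x,y')\Pi'(y',y)\,dy',
\]
so $|H(x,y)|\le\min(\Delta(x),\Delta'(y))$. Since $|T|^k\le T^{k-1}+T^{k+1}$, \eqref{eq:glue} shows that $\int\Delta$, $\int\Delta^2$, $\int\Sigma$, $\int\Sigma^3$ and $\iint\Pi^6$ are bounded.

Call $x$ \emph{good} if $\Delta(x)\ge N^{-3}$ and $\Sigma(x)\le N$, and similarly for $y$. We have
\[
\int H(x,y)^2\,dy=\iint\Pi(x,x')\Pi(x',x'')\Pi(x,x'')\,dx'dx''.
\]
This is at most $\|\Pi\|_2\Sigma(x)$, whose integral over $\{\Sigma>N\}$ is $O(N^{-2})$. It is also at most $N\Delta(x)^2+\|\Pi\one_{|\Pi|>N}\|_2\Sigma(x)$, whose integral over $\{\Delta<N^{-3}\}$ is $O(N^{-2})$. Hence tuples $x$ or $y$ that are not good contribute $O(N^{-2})$ to \eqref{eq:H}.

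The pairs with $H(x,y)^2<c_1^2\Delta(x)\Delta'(y)/N$ contribute at most $Cc_1^2/N$. So, for a small constant $c_1>0$, the integral of $H^2$ over the pairs of good tuples with $H(x,y)^2\ge c_1^2\Delta(x)\Delta'(y)/N$ is at least $c_0/N$. Passing to a subsequence and exchanging rows and columns if necessary, we may also impose $\Delta(x)\le\Delta'(y)$.

Now $H(x,y)^2\le\Delta(x)^2$ and $\int\Delta^2=O(1)$. Therefore there are a good $x^*$ and a symmetric set $\mathcal Y$ of good column tuples with
\begin{equation}\label{eq:Y}
|\mathcal Y|\ge c_0/N,\qquad|H(x^*,y)|\ge c_1N^{-1/2}\Delta(x^*)\quad\text{for all }y\in\mathcal Y.
\end{equation}

\emph{Step 3: a list of column tuples.}
Apply Lemma~\ref{lem:sampling} on the column side to $u=\one_{\mathcal Y}$, with $\kappa=5$ and $\gamma=0.05$. In case (L), with a set $B$, we get $\int_{B^r}\Delta'(y^0,y)\,dy\ge N^{-10}$. But this integral is at most the sum over $a\in\{k-1,k+1\}$ of
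\[
\int_{B^r}\int_{[0,1]^k}T'(y^0,y,y')^a\,dy'dy=\int_{[0,1]^a}W(x,y^0)T_B(x)^rT(x)^k\,dx\le\tau'_B(2r,a)^{1/2}\tau(a,2k)^{1/2},
\]
which is $O(N^{-11})$ by Lemma~\ref{lem:local}. So (D) holds. With probability at least $1/2$, there is an $N^{0.1}$-list $\cJ$ with $(y^0,\eta_\jb)\in\mathcal Y$ for all $\jb\in\cJ$. We fix column latents for which this happens.

\emph{Step 4: a list of row tuples.}
Let $\delta_\jb$ be the sign of $H(x^*,(y^0,\eta_\jb))$, and put
\[
V(x)=K^{-1}\sum_{\jb\in\cJ}\delta_\jb W(x,(y^0,\eta_\jb)),\qquad\mathcal X=\{x:|V(x)|\ge c_1N^{-1/2}/2\}.
\]
By \eqref{eq:Y}, $\int\Pi(x^*,x)V(x)\,dx\ge c_1N^{-1/2}\Delta(x^*)$. The complement of $\mathcal X$ contributes at most half of this bound, and $|V|\le1$. Hence $\int_{\mathcal X}|\Pi(x^*,x)|\,dx\ge c_1N^{-7/2}/2$.

The set where $|\Pi(x^*,x)|>N^5$ contributes at most $N^{-5}\Sigma(x^*)\le N^{-4}$ to this integral. So Lemma~\ref{lem:sampling} applies, with $\kappa=5$ and $\gamma=0.05$, to
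\[
u(x)=|\Pi(x^*,x)|\,\one\{x\in\mathcal X,\ |\Pi(x^*,x)|\le N^5\}.
\]
Case (L) would give
\[
N^{-7}\le\sum_{b=k\pm1}\int_{A^r}T(x^*,x^0,x)^b\,dx=\sum_{b=k\pm1}\int_{[0,1]^b}W((x^*,x^0),y)T'_A(y)^r\,dy\le\sum_{b=k\pm1}\tau_A(r,b),
\]
contrary to Lemma~\ref{lem:local}. So, with conditional probability at least $1/2$, there is an $N^{0.1}$-list $\cI$ with $(x^0,\xi_\ib)\in\mathcal X$ for all $\ib\in\cI$.

\emph{Step 5: detection.}
When both lists exist, absorb the fixed coordinates in the weights
\[
\alpha_\ib=\operatorname{sign}\big(V(x^0,\xi_\ib)\big)\,W((x^0,\xi_\ib),y^0),\qquad\beta_\jb=\delta_\jb W(x^0,\eta_\jb).
\]
The statistic $S=K^{-2}\sum_{\ib,\jb}\alpha_\ib\beta_\jb Z(\ib,\jb)$ then satisfies
\[
\EE[S\mid\xi,\eta]\ge2^{-k^2}K^{-1}\sum_{\ib\in\cI}|V(x^0,\xi_\ib)|\ge2^{-k^2-1}c_1N^{-1/2}.
\]
Given $(\xi,\eta)$, $S$ is a polynomial of degree at most $k^2$ in independent signs with means in $[-1/2,1/2]$. Such polynomials satisfy $\|S\|_4\le C_k\|S\|_2$, by hypercontractivity \cite[Chapter 10]{odonnell}. By the Paley--Zygmund inequality,
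\[
|S|\ge\|S\|_2/2\ge\EE[S\mid\xi,\eta]/2
\]
with conditional probability bounded away from zero. So the bound in Lemma~\ref{lem:scan}(b) fails with $\QQ_N$-probability bounded away from zero, a contradiction.
\end{proof}

\begin{proof}[Proof of (ii)]
By symmetry, it suffices to treat rows. Suppose that $\tau_A(2,2)\ge c_0>0$ along a subsequence. Enlarging $A$, we may assume that $|A|$ is a positive constant. With probability tending to one, each of the first two pools contains $L$ rows with latents in $A$. Let $I,I'$ consist of the first $L$ such rows. Given $I,I'$, their latents are independent and uniform on $A$.

Put $X_{ii'}=R^{(1)}_{ii'}R^{(2)}_{ii'}$ and $t_{ii'}=T(\xi_i,\xi_{i'})/(4\sqrt N)$. Given the row latents, the columns are i.i.d., and $Z_{ij}Z_{i'j}$ has mean $t_{ii'}$. Since $\tau(2,4)=O(1)$,
\[
\mu:=\EE X_{ii'}=M\,\EE t_{ii'}^2\ge\frac{c_0}{\log N},\qquad\EE X_{ii'}^2\le\EE(1+Mt_{ii'}^2)^2=O(1).
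\]
For four distinct rows, let $t_4=T(\xi_i,\xi_{i'},\xi_l,\xi_{l'})/(16\sqrt N)$. Then $\EE t_4^2=O(1/N)$ because $\tau(4,2)=O(1)$, and
\[
\EE X_{ii'}X_{ll'}=\EE\big((M-1)t_{ii'}t_{ll'}+t_4\big)^2\le\big(\mu+O(N^{-1/2})\big)^2.
\]
The average of the $X_{ii'}$ therefore has variance $O(L^{-1}+N^{-1/2})=o(\mu^2)$. It exceeds $\mu/2$ with probability tending to one, which contradicts Lemma~\ref{lem:scan}(c).
\end{proof}

\section{Conclusion}

At an i.i.d.\ null, the principal support graphs determine whether a Gaussian $U$-statistic has local power, as well as its rate. Among connected graphs, regular contiguous RCE alternatives can shift the paths, the cycles, the stars and the graphs $K_{2,k}$ and $K_{k,2}$, and no others. A regular alternative that shifts another connected graph is detectable along a subsequence, although its counts have only bounded shifts.

Three questions remain open. First, we do not know whether Theorem~\ref{th:power}(a) holds for contiguous alternatives that are not regular. Rare pairs of nearly identical rows can make the shifts unbounded without affecting contiguity, and \eqref{eq:glue} then fails. Second, we have not treated nulls with latent row and column effects, such as those of the heterogeneity and overdispersion tests of \cite{lm24}. Third, the corresponding list for unipartite networks is unknown.

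\appendix

\section{Proofs for Section~\ref{sec:power}}

\subsection{Proof of Proposition~\ref{prop:clt}}\label{app:clt}

It suffices to work along a subsequence on which the $\tau_N(G_i)$ converge. Expand a mixed moment $\EE_{\QQ_N}\prod_iS_N(G_i)$, with repetitions allowed, according to the overlap pattern of the placed copies. If each node $u$ of their union is covered $k_u$ times, the pattern has a weight of order $\prod_uN^{1-k_u/2}$.

On each edge of the union, write the product of the marks as its $\nu$-mean plus twice a mark. The mean is zero on edges covered once. The expectation for the pattern becomes a linear combination of terms $N^{-v(F)/2}\tau_N(F)$. Here $F$ is a marked subgraph of the union, possibly empty, that contains every edge covered once, and hence every node covered once. By regularity, the term is bounded by a constant times
\[
\prod_uN^{1-k_u/2-\one\{u\in F\}/2}.
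\]
Each exponent is nonpositive. It is zero only if $k_u=1$, or if $k_u=2$ and $u\notin F$.

Consider a term in which all exponents are zero. Every edge at a node of the second kind belongs to both copies through that node, so its neighbors are also of the second kind. By connectedness, these two copies coincide. Thus each copy either is disjoint from all the others, or coincides with exactly one other and avoids $F$.

An isolated copy contributes $\tau_N(G_i)$. A coinciding pair, summed over the isomorphisms between its two graphs, contributes their limiting null covariance. The limit is therefore Isserlis' formula for a Gaussian vector with these means and covariances, and the method of moments applies. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\paragraph{Two consequences of the assumptions.}
For marks $f_1,\dots,f_a$, let $\Theta(x)=\int\prod_iW^{f_i}(x_i,t)\,dt$. We claim that
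\begin{equation}\label{eq:theta}
\|\Theta\|_4\to0\qquad\text{if }a\ge3.
\end{equation}
Let $T'_i$ be the function $T'$ on column $4$-tuples for the mark $f_i$. Then $\int\Theta^4=\int\prod_iT'_i\le\prod_i\|T'_i\|_a$. By (i), $\|T'_i\|_4\to0$, while $\|T'_i\|_2$ and $\|T'_i\|_{2a}$ are bounded. Interpolation gives \eqref{eq:theta}.

Next, let $a\ge1$ and $w(x,t)=\prod_{i\le a}W^{f_i}(x_i,t)$. Consider a nonnegative rooted density of the form
\[
\Psi(x)=\iint w(x,t)w(x,t')\Lambda(t,t')\,dt\,dt',\qquad\|\Lambda\|_2=O(1).
\]
We claim that
\begin{equation}\label{eq:psi}
\|\Psi\|_2\to0.
\end{equation}
For $\epsilon>0$, the set $X=\{\Psi>\epsilon\}$ has $|X|=O(1)$ by \eqref{eq:glue}. The Cauchy--Schwarz inequality gives
\[
\int_X\Psi\le\|\Lambda\|_2\Big(\iint_{X\times X}\Big(\int w(x,t)w(x',t)\,dt\Big)^2dx\,dx'\Big)^{1/2}.
\]
The right side tends to zero by (ii) if $a=1$. If $a\ge2$, it does so by \eqref{eq:theta} for $2a$ marks and a second use of Cauchy--Schwarz. Finally,
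\[
\int\Psi^2\le\epsilon\int\Psi+\Big(\int_X\Psi\Big)^{1/2}\Big(\int\Psi^3\Big)^{1/2},
\]
and \eqref{eq:psi} follows since $\epsilon$ is arbitrary.

\paragraph{A H\"older inequality.}
Consider an integral $\int\prod_\Phi\Phi$ of a product of rooted densities, in which each row variable $x_i$ occurs in $d_i\ge2$ factors. Call $x_i$ a \emph{hub} if $d_i\ge3$. For a factor $\Phi$ containing a hub, let $\overline\Phi$ be the integral of $\Phi^2$ over its variables that are not hubs. We claim that
\begin{equation}\label{eq:holder}
\text{if }\|\overline\Phi\|_2\to0\text{ for one factor, then the integral tends to zero.}
\end{equation}
Integrate the variables in order of increasing $d_i$, using H\"older's inequality with exponent $d_i$ for $x_i$. The integral is bounded by the product of the mixed norms $\|\Phi\|_{(p_1,\dots,p_k)}$, where $p_1\le\dots\le p_k$ are the numbers $d_i$ of the variables of $\Phi$, and the innermost integral has exponent $p_1$.

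Fix an even $\ell\ge4$ larger than all the $d_i$, and put $p_0=2$, $p_{k+1}=\ell$. The vector $(1/p_i)_{1\le i\le k}$ is a convex combination of the vectors with $j$ entries $1/2$ followed by $k-j$ entries $1/\ell$. The weights are
\[
\vartheta_j=\frac{1/p_j-1/p_{j+1}}{1/2-1/\ell},\qquad0\le j\le k.
\]
H\"older's inequality for mixed norms, applied to $|\Phi|=\prod_j|\Phi|^{\vartheta_j}$, gives
\[
\|\Phi\|_{(p_1,\dots,p_k)}\le\prod_{j=0}^k\bigg(\int\Big(\int\Phi^2\,dx_1\cdots dx_j\Big)^{\ell/2}dx_{j+1}\cdots dx_k\bigg)^{\vartheta_j/\ell}.
\]
Each term is bounded by \eqref{eq:glue}. If $j$ is the number of non-hub variables of $\Phi$, then $\vartheta_j>0$, and the corresponding integral is $\int\overline\Phi^{\ell/2}\le\|\overline\Phi\|_2\|\overline\Phi^{\ell/2-1}\|_2$. This proves \eqref{eq:holder}.

\paragraph{The case analysis.}
Let $G\notin\cL$ be connected. It is neither a path nor a cycle, so it has a node of degree at least three. By symmetry, we assume that this node is a row. Integrate out each column together with the adjacent rows of degree one. This writes $\tau_N(G)$ as an integral of the type above, with one factor per column. The hubs are the rows of degree at least three.

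\emph{Case 1: some column is adjacent to a hub and to a row that is not a hub.} For its factor, $\overline\Phi$ has the form of $\Psi$. The function $\Lambda$ is a nonempty product, with one term $T'(t,t')$ for each adjacent row of degree two and one term $T'(t)T'(t')$ for each adjacent row of degree one, with the appropriate marks. Its squared norm is the shift of a marked graph, and so is bounded. Now \eqref{eq:psi} and \eqref{eq:holder} give $\tau_N(G)\to0$.

\emph{Case 2: some column has at least three neighbors, all of them hubs.} Then $\overline\Phi=\Theta^2$ with $a\ge3$, and \eqref{eq:theta} and \eqref{eq:holder} apply.

\emph{Case 3: neither of these holds.} By connectedness, all rows are hubs and all columns have degree at most two. If all columns had the same neighborhood, $G$ would be $K_{1,k}$ or $K_{2,k}$. So, again by connectedness, some row $x$ is adjacent to two columns with different neighborhoods. Their factors are $\Theta_1(x,x')$ and either $\Theta_2(x,x'')$ with $x''\ne x'$, or $\Theta_2(x)$.

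Merge them into one factor $\Phi=\Theta_1\Theta_2$. Every variable still occurs at least twice, and $x'$ is still a hub. Let $\Psi_1(x)=\int\Theta_1^2\,dx'$, and let $\Psi_2(x)$ be $\int\Theta_2^2\,dx''$ or $\Theta_2^2$, respectively. The function $\Psi_1$ has the form of $\Psi$, with $a=1$ and $\Lambda=T'(t,t')$. Hence
\[
\int\overline\Phi=\int\Psi_1\Psi_2\le\|\Psi_1\|_2\|\Psi_2\|_2\to0.
\]
Since $\int\overline\Phi^3$ is bounded, $\|\overline\Phi\|_2\to0$, and \eqref{eq:holder} applies. \qed

\subsection{Proof of Lemma~\ref{lem:examples}}\label{app:examples}

Given the latents, let the entries be independent, with $Y_{ij}$ having density
\[
1+\sum_{e\in E(G)}\lambda_ew_e(\xi_i,\eta_j)\psi_e
\]
with respect to $\nu$. The functions $w_e$ chosen below are bounded by $1$, so this is a probability density for small $\lambda$. For a connected marked graph $F$,
\[
\tau_N(F)=\sum_{\ell:E(F)\to E(G)}J_N(\ell)\prod_{e\in E(F)}\lambda_{\ell(e)}\langle f_e,\psi_{\ell(e)}\rangle,\qquad J_N(\ell)=\int\prod_{uv\in E(F)}w_{\ell(uv)}(x_u,y_v)\,dx\,dy.
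\]
It suffices to prove contiguity, the convergence of every $J_N(\ell)$, and the following property. For bijective $\ell$, the limit of $J_N(\ell)$ is $\omega$ if $\ell$ is induced by an isomorphism, and zero otherwise.

\paragraph{Paths, cycles and stars.}
Take $w_{uv}(s,t)=a_u(s)a_v(t)$, where
\[
a_u=N^{-1/2}\ \text{ if }\deg u=1,\qquad a_u=N^{-1/4}\varepsilon_u\ \text{ if }\deg u=2,\qquad a_u=\one_{[0,N^{-1/2}]}\ \text{ if }\deg u\ge3.
\]
The $\varepsilon_u$ are independent uniform signs, viewed as functions on $[0,1]$. Then $J_N(\ell)$ is a product of one-dimensional integrals, one for each node of $F$. Such an integral equals $1$ if the node carries a single constant function, or exactly two copies of one sign function, or only copies of the indicator. In all other cases it tends to zero. This gives the required property with $\omega=1$.

Let $(\xi',\eta')$ be an independent copy of the latents. Using $1+z\le e^z$, the second moment of the likelihood ratio under $\PP$ is at most
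\[
\EE\exp\Big(\sum_{uv,\,u'v'\in E(G)}|\lambda_{uv}\lambda_{u'v'}A_{uu'}B_{vv'}|\Big),\quad A_{uu'}=\sum_ia_u(\xi_i)a_{u'}(\xi_i'),\quad B_{vv'}=\sum_ja_v(\eta_j)a_{v'}(\eta_j').
\]
For paths and cycles, each $A$ or $B$ is either a constant in $[0,1]$ or a sum of at most $N$ independent signs multiplied by at most $N^{-1/2}$. These variables are uniformly sub-Gaussian, so the expectation is bounded for small $\lambda$. For larger stars, one of $A,B$ is a constant in $[0,1]$ and the other is binomial with mean at most $1$, so it is again bounded. Contiguity follows.

\paragraph{The graphs $K_{2,k}$.}
The graphs $K_{k,2}$ are treated by transposition. Index the edges by $(a,b)\in[2]\times[k]$. Let a row latent $s$ encode a uniform class $z(s)\in[N]$ and an independent uniform type $a(s)\in[2]$. Let a column latent $t$ encode independent uniform signs $\varepsilon_{z,b}(t)$, for $z\in[N]$ and $b\in[k]$. Take
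\[
w_{(a,b)}(s,t)=N^{-1/4}\one\{a(s)=a\}\,\varepsilon_{z(s),b}(t).
\]
Suppose that $F$ has $r$ rows and $c$ columns, and split $J_N(\ell)$ according to the partition of the rows into classes. A partition with $j$ blocks has probability asymptotic to $N^{j-r}$. It contributes only if the signs at each column cancel in pairs. Then every column has degree at least two and every block has at least two rows. The contribution is of order
\[
N^{(c/2-\#E(F)/4)+(j-r/2)},
\]
and both brackets are nonpositive. They both vanish only if all blocks are pairs and the neighborhood of each column is a block. By connectedness, $F$ is then $K_{2,c}$. In that case, the limit is $1/4$ if the labels $\ell(e)$ have a common $a$ at each row and a common $b$ at each column, and zero otherwise. This gives the required property with $\omega=1/4$.

For contiguity, we use a truncated second moment. Let $n_z$ be the number of observed rows in class $z$, and let $\mathcal G_B$ be the event $\sum_ze^{2n_z}\le BN$. By Markov's inequality, its complement has probability at most $C/B$.

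Consider two configurations of row latents in $\mathcal G_B$, with classes $(z_i)$ and $(z_i')$. Form the bipartite multigraph in which row $i$ is an edge from $z_i$ to $z_i'$. The columns are conditionally i.i.d., so the inner product in $L^2(\PP)$ of the two conditional likelihood ratios is $\Xi^n$, where $\Xi\ge0$ is the inner product for one column. Assume $\sum_e|\lambda_e|\le1$. On expanding the product over rows and averaging the signs, only edge sets with all degrees even remain. Each such set is an edge-disjoint union of cycles, so
\[
\Xi\le\prod_{\text{cycles }\mathcal C}\big(1+N^{-\operatorname{length}(\mathcal C)/2}\big).
\]
Starting each cycle from a node of largest degree on it, we see that there are at most
\[
\sum_z\big(n_z^j+(n_z')^j\big)\le CBN(\log(BN))^{j-4}
\]
cycles of length $j\ge4$. Hence $\Xi^n\le C_Be^X$, where $X$ is the number of pairs of rows that share a class in both configurations.

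Fix $(z_i)$ in $\mathcal G_B$ and reveal the independent uniform classes $z_i'$ one at a time. At step $i$, $X$ increases by at most $n_{z_i}$, and it increases with conditional probability at most $n_{z_i}/N$. Therefore
\[
\EE e^X\le\exp\Big(N^{-1}\sum_zn_z^2e^{n_z}\Big)\le e^B.
\]
By Cauchy--Schwarz, every event $E$ satisfies $\QQ_N(E)\le C/B+C_B'\PP(E)^{1/2}$. Letting $N$ and then $B$ tend to infinity proves contiguity. \qed

\section{Proofs for Section~\ref{sec:bicliques}}\label{app:scan}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
It suffices to show that (a)--(c) fail with $\PP$-probability $O(1/N)$. Indeed, the observed matrix contains of the order of $\log N$ disjoint diagonal blocks of size $kM\times kM$, and they are i.i.d.\ under both laws. Suppose that the failure probability under $\QQ_N$ were bounded below along a subsequence. Then failure in at least one block would have probability tending to zero under $\PP$ and to one under $\QQ_N$. Since $Z$ is obtained from $Y$ by the same randomization under both laws, this contradicts $\limsup d_{TV}(\PP,\QQ_N)<1$.

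We now work under $\PP$. By bilinearity, we may take all weights to be signs.

(a) Fix the sets and the signs. Given the columns outside pool $1$, the sum consists of $\#I\,\#\cJ$ independent uniform signs. By Hoeffding's inequality, the bound fails with probability at most $2\exp(-C^2(\#I+\#\cJ)\log N/2)$. For given sizes and tuple length, there are at most $(2M^k)^{\#I+\#\cJ}$ choices. A union bound concludes.

(b) There are $\exp(O(K\log N))$ choices of lists and signs. Fix one, and put $D=N^{0.1}$. Write the sum as $\sum_{i,j}Z_{ij}B_{ij}$, where $i$ and $j$ range over the first pools. The coefficients $B_{ij}$ do not involve the entries of this block, and $|B_{ij}|\le D^2$. Their sum of squares is
\[
V=\sum_{i_1=i_1',\ j_1=j_1'}\alpha_\ib\alpha_{\ib'}\beta_\jb\beta_{\jb'}Z(\ib,\jb)Z(\ib',\jb').
\]
Condition on all entries except the $4M^2$ whose row and column both lie in pools $2$ or $3$. If $(\ib,\jb)\ne(\ib',\jb')$, the corresponding monomial contains one of these $4M^2$ entries exactly once, because the tuples of a list are distinct on their first three coordinates. Hence $V$ has conditional mean $K^2$.

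Changing one of these entries changes at most $D^2$ products $Z(\ib,\jb)$, and so changes $V$ by at most $4D^4$. The bounded differences inequality gives
\[
\PP(V>2K^2)\le\exp\Big(-\frac{K^4}{32M^2D^8}\Big)\le\exp(-N^{1.36}/32).
\]
Given coefficients with $V\le2K^2$, Hoeffding's inequality shows that the sum exceeds $CK^{3/2}\sqrt{\log N}$ in absolute value with probability at most $2\exp(-C^2K\log N/4)$. Both bounds survive the union over all choices when $C$ is large.

(c) With probability $1-O(1/N)$, we have $|R^{(t)}_{ii'}|\le C_1\sqrt{\log N}$ for all distinct rows and both values of $t$. Fix $I,I'$. The sum in (c) is a linear form in the entries $Z_{ij}$ with $i\in I$ and $j$ in pool $1$. Its coefficients are $M^{-1/2}\sum_{i'\in I'}R^{(2)}_{ii'}Z_{i'j}$, and they do not involve these entries. On the event above, their sum of squares is
\[
M^{-1/2}\sum_{i\in I}\sum_{i',i''\in I'}R^{(2)}_{ii'}R^{(2)}_{ii''}R^{(1)}_{i'i''}\le2C_1^2L^2\log N
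\]
for large $N$, since $R^{(1)}_{i'i'}=\sqrt M$. By Hoeffding's inequality, the probability that this bound holds and the sum exceeds $CL^{3/2}\log N$ in absolute value is at most $2\exp(-C^2L\log N/(4C_1^2))$. There are at most $M^{2L}$ choices of $I,I'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
For $0\le s\le k$ and $x^0\in[0,1]^s$, let $I(x^0)=\int u(x^0,x)\,dx$. Choose $s$ and $x^0$ so that $N^{-0.01s}I(x^0)$ is at least half of its supremum over all such choices, and put $r=k-s$. Then
\[
\tfrac12N^{0.01s-\kappa}\le I(x^0)\le N^{\kappa+r/2},
\]
so $r\ge k/60+3$ when $k$ is large. Let $\pi$ be the probability density, with respect to Lebesgue measure, proportional to $u(x^0,\cdot)$. By the choice of $x^0$, its $t$-dimensional marginals satisfy
\[
\pi_t(x)=N^{t/2}I(x^0,x)/I(x^0)\le2N^{0.51t}.
\]
Put $A=\{\pi_1>N^\gamma\}$, so that $\Leb(A)\le N^{-\gamma}$.

Suppose first that, with $\pi$-probability at least $1/2$, at most two coordinates lie outside $A$. By symmetry, the last $r-2$ coordinates all lie in $A$ with probability at least $k^{-2}$. Fix two or three further coordinates, so that an even number remain. These coordinates range over a set of mass at most $N^{3/2}$, so a suitable choice of their values gives (L).

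Otherwise, the first three coordinates all lie outside $A$ with probability at least $k^{-3}$. Let $\pi'$ be $\pi$ conditioned on this event. Its marginal on a set $E$ of coordinates is $O(N^{0.51\#E})$, and it is $O(N^\gamma)$ if $E$ is $\{1\}$, $\{2\}$ or $\{3\}$.

Given the latents, keep each $\ib\in[M]^r$ independently with probability $2KM^{-r}\pi'(\xi_\ib)$. This is at most $1$ for large $N$, because $r\ge3$. The expected number of kept tuples is $2K$. The expected number of ordered pairs of distinct kept tuples that agree exactly on $E$ is at most
\[
4K^2M^{-\#E}\sup\pi'_E .
\]
Summing over nonempty $E$ shows that the number of kept tuples has variance $o(K^2)$.

By the same bound, the expected number of pairs agreeing at one of the first three coordinates is at most $K^2N^{\gamma-1+o(1)}=o(KN^{\gamma+0.05})$. The expected number agreeing at all three is at most $K^2N^{-1.47+o(1)}=o(K)$. Delete every tuple that has an index occurring more than $N^{\gamma+0.05}$ times at one of these coordinates, and every tuple that agrees with another on all three. This removes $o(K)$ tuples in expectation. At least $K$ remain with probability tending to one, uniformly in $u$, which gives (D).
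\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\mathsf S(\gamma)$ be the statement of the lemma with $N^{-\gamma}$ in place of $N^{-0.05}$. If $\gamma>1/2$, then \eqref{eq:dual} and $|T'_A|\le|A|$ give
\[
\tau_A(a,b)\le N^{-(\gamma-1/2)(a-2)}\tau(2,b),
\]
and similarly for columns, so $\mathsf S(\gamma)$ holds. It therefore suffices to show that $\mathsf S(3\gamma/2)$ implies $\mathsf S(\gamma)$ for $\gamma\in[0.05,1/2]$. By symmetry, we only treat $\tau_A$.

Let $a,b$ be even and large in terms of $\kappa$. Suppose that $\tau_A(a,b)>N^{-\kappa}$ along a subsequence, where we may assume that $\Leb(A)=N^{-\gamma}$. On column $b$-tuples, put
\[
u(y)=T'_A(y)^a\,\one\{|T'_A(y)|\ge N^{-0.005},\ T'_A(y)^a\le N^{\kappa+1}\}.
\]
The two discarded parts of $\int(T'_A)^a$ are at most $N^{-0.005(a-2)}\tau(2,b)$ and $N^{-\kappa-1}\tau(2a,b)$. Hence $\int u\ge N^{-\kappa-1}$ for large $N$. Apply Lemma~\ref{lem:sampling} on the column side, with parameters $\kappa+1$, $3\gamma/2$ and $k=b$.

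In case (L), there is a set $B$ with $\Leb(B)\le N^{-3\gamma/2}$ and
\[
N^{-\kappa-3}\le\int_{B^r}T'_A(y^0,y)^a\,dy=\int_{A^a}W(x,y^0)T_B(x)^r\,dx\le\tau'_B(r,a).
\]
Since $r\ge b/60$ is even, this contradicts $\mathsf S(3\gamma/2)$ when $a$ and $b$ are large enough.

In case (D), with probability at least $1/2$ there is a list, and it contains a set $\cJ$ of at least $N^{0.99-3\gamma/2}$ tuples with distinct first coordinates. These tuples satisfy $|T'_A(y^0,\eta_\jb)|\ge N^{-0.005}$. Let $\beta_\jb$ be the sign of $T'_A(y^0,\eta_\jb)$.

Let $I$ be the set of rows of pool $1$ with $\xi_i\in A$, and put $\alpha_i=W(\xi_i,y^0)$. With probability tending to one, $\#I=N^{1-\gamma-o(1)}$. Given $I$ and the column latents, the variables
\[
\frac{\alpha_i}{\#\cJ}\sum_{\jb\in\cJ}\beta_\jb Z(i,\jb),\qquad i\in I,
\]
are i.i.d.\ and bounded by $1$. Their mean is at least $2^{-b}N^{-0.005}/|A|=2^{-b}N^{\gamma-0.505}$. Because $\gamma\ge0.05$, both
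\[
(\#I)^{-1/2}=N^{(\gamma-1)/2+o(1)}\qquad\text{and}\qquad(\#\cJ)^{-1/2}\le N^{3\gamma/4-0.495}
\]
are smaller than this mean by a positive power of $N$. By Chebyshev's inequality, the bound in Lemma~\ref{lem:scan}(a) fails with probability at least $1/2-o(1)$. This contradiction completes the proof.
\end{proof}

\end{document}
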